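# A Node Sends Only What It Received: Simplifying the Analysis of RevAff

Claude

*Autonomous unpublished manuscript*

## Abstract

In persona-based customer modeling, a few users are labeled by a language model, and random walks carry their labels to everyone else. Shi et al. approximate this step with the algorithm RevAff. Their main result is that it has absolute error at most $\epsilon$ and handles all personas in time $O\big(\frac{1}{\epsilon}\hat\ell^2(N\log(\hat\ell N)+|E|)\big)$, for walks of up to $\hat\ell$ steps on a graph with $N$ nodes and edge set $E$. Existing analyses of reverse push bound its running time by comparing each run with exact walk probabilities and then summing those probabilities.

This work removes that comparison. We sum over the personas first and observe that a node sends at most the average of what its neighbors sent one hop earlier. Hence no node sends more than one unit per hop. The error bound and the push count each become a one-line induction on the same identity, for the unchanged algorithm.

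## 1 Introduction

Labeling every customer of an e-commerce platform with a large language model is expensive. Shi et al. [1] therefore label a small set of prototype users and score the others by *user-persona affinities*, which average these labels along short random walks. Their algorithm RevAff estimates the affinities by pushing label mass backward through the purchase graph. Their main result consists of two theorems about RevAff, one on its error and one on its running time. (Their remaining theorem is an operation count for a dense baseline.)

The time bound is notable because it does not depend on the number of personas, although RevAff is called once for each. Its known proof, however, takes a detour. It bounds the mass arriving at a node by the exact solution, expands that solution into walk probabilities, and rearranges a sum over personas, nodes, hops and prototypes.

To avoid this detour, we track one number per node and hop: the mass sent during all calls together. This number is at most 1 at hop 0, and averaging keeps it at most 1. The earlier proofs are already elementary, so the gain is one of economy.

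Our contributions are as follows:

- We bound the number of pushes directly, with no reference to the quantity being approximated.
- We derive the error bound from the same identity, in one-sided form and for every user.
- We show that initialization and sparse output, which the original proof does not count, fit within the same time bound.

## 2 Problem Formulation

This section fixes the notation, recalls the algorithm, and states the goal.

### 2.1 Preliminaries

**Purchase graph.** Let $G=(U,V,E)$ be a bipartite graph of users and products, with $N=|U|+|V|$. A node $w$ has neighbor set $\Gamma(w)$ and degree $d_w$.

**Notations.** Inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\mathbf M[U]$ consists of the rows of $\mathbf M$ indexed by users. Let $\mathbf T$ be the $N\times N$ matrix that averages over neighbors:
$$(\mathbf T\mathbf f)[w]=\sum_{z\in\Gamma(w)}\frac{\mathbf f[z]}{d_w},$$
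where an empty sum is 0. For any vector or matrix $\mathbf f$ and any scalar $a\ge0$,
$$0\le \mathbf f\le a\quad\Longrightarrow\quad 0\le \mathbf T\mathbf f\le a. \tag{1}$$

**Affinities.** Let $R$ be the persona set. Each $r\in R$ has a de-bias coefficient $c_r\in[0,1]$. The label matrix $\mathbf L\in\mathbb R^{N\times|R|}$ has $\mathbf L[u,r]=c_r/k_u$ if $r$ is one of the $k_u$ personas of a prototype user $u$, and is zero elsewhere. Thus
$$\mathbf L\ge0,\qquad \mathbf L\mathbf 1\le1. \tag{2}$$
For an integer $\hat\ell\ge1$, the affinity matrix is
$$\mathbf\Psi=\frac1{\hat\ell}\sum_{\ell=1}^{\hat\ell}(\mathbf T^{2\ell}\mathbf L)[U]. \tag{3}$$
This agrees with [1], whose transition matrices $\mathbf P$ and $\mathbf P'$ are the two off-diagonal blocks of $\mathbf T$.

### 2.2 The RevAff Algorithm

Fix $\epsilon>0$ and put $\theta=\epsilon/(2\hat\ell)$. For each hop $t$, RevAff keeps estimates $\mathbf S_t$ and residuals $\mathbf Q_t$. We write them as $N\times|R|$ matrices, where column $r$ belongs to the call for persona $r$.

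> **Algorithm 1: RevAff for persona $r$** [1]
>
> 1. Set column $r$ of $\mathbf S_0$ and $\mathbf Q_0$ to $\mathbf L[:,r]$, and column $r$ of every later $\mathbf S_t$ and $\mathbf Q_t$ to zero.
> 2. While some pair $(t,z)$ with $0\le t\le2\hat\ell$ has $\mathbf Q_t[z,r]\ge\theta$, repeat Lines 3–5.
> 3. Choose such a pair with the largest $x=\mathbf Q_t[z,r]$.
> 4. For each $w\in\Gamma(z)$, add $x/d_w$ to both $\mathbf S_{t+1}[w,r]$ and $\mathbf Q_{t+1}[w,r]$.
> 5. Set $\mathbf Q_t[z,r]$ to zero.
> 6. Return $\hat{\mathbf\Psi}[:,r]=\frac1{\hat\ell}\sum_{\ell=1}^{\hat\ell}\mathbf S_{2\ell}[U,r]$.

We call Lines 4–5 a *push of size $x$ from $(t,z)$*. Different calls touch different columns, so in the analysis we regard all columns as initialized at the outset.

**Goal.** We want to bound every entry of $\mathbf\Psi-\hat{\mathbf\Psi}$, and the combined running time of the calls for all $r\in R$.

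## 3 Related Work

In this section, we review the two existing ways of analyzing reverse push, and two related arguments for forward walks.

Most analyses use the global invariant of Andersen et al. [2], which writes the exact value as the estimate plus residuals weighted by exact walk probabilities. Banerjee and Lofgren [3] give its fixed-length version, a sum of matrix powers applied to the residuals of the successive hops. Chen et al. [4] extend it to feature matrices. The invariant remains the standard tool in recent work [5, 6].

The closest work is that of Lofgren and Goel [7], which Shi et al. follow. It bounds the error through a local balance equation at a node of maximum error. Our Eq. (4) is the hop-indexed form of that equation, and we do not claim it as new. Charging each push to the threshold and using a Fibonacci heap also come from [7]. However, both [1] and [7] use the balance equation only for the error. For the running time, they compare the received mass with exact probabilities, as does [3].

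For forward walks, Spielman and Teng [8, Lemma 2.13] show that truncation causes a one-sided error that grows linearly with the number of steps. Our error induction is their argument applied to the balance equation. Andersen, Chung and Lang [9] bound the cost of forward push by charging it to the total mass, also without consulting the exact solution. That method bounds the degree-weighted number of pushes, which here would give $|E|\log(\hat\ell N)$ in place of $N\log(\hat\ell N)$. We need a bound at each node.

## 4 Proof Framework

In this section, we derive the one identity used in both proofs and explain how it is applied.

### 4.1 The Balance Identity

Let $\mathbf X_t=\mathbf S_t-\mathbf Q_t$. These matrices start at zero. Line 4 does not change them, and Line 5 adds $x$ to $\mathbf X_t[z,r]$. Hence $\mathbf X_t[z,r]$ is the total size of the pushes made so far from $(t,z)$ for persona $r$. After any number of pushes, for $0\le t\le 2\hat\ell$,
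$$\mathbf S_{t+1}=\mathbf T\mathbf X_t,\qquad 0\le\mathbf X_t\le\mathbf S_t. \tag{4}$$
Indeed, both sides of the equation start at zero and change only in a push at hop $t$. A push of size $x$ from $(t,z)$ for persona $r$ adds $x/d_w$ to entry $(w,r)$ of both sides, for each $w\in\Gamma(z)$. The inequalities hold because push sizes and residuals are nonnegative.

### 4.2 Main Idea

For the error, we subtract Eq. (4) from the exact recurrence. Each hop then adds a residual smaller than $\theta$ and takes an average.

For the running time, we take row sums in Eq. (4), which merges all the calls:
$$\mathbf X_{t+1}\mathbf 1\le\mathbf T(\mathbf X_t\mathbf 1).$$
This inequality replaces three steps of the earlier time analysis:

1. Showing that the received mass never exceeds the exact value. This is true and is asserted in [1], but it does not follow from the two-sided error bound proved there.
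2. Expressing the exact value through walk probabilities.
3. Exchanging sums so that those probabilities add up to at most 1.

The global invariant of [2, 3, 4] is not needed either.

## 5 Guarantees for User-Persona Affinity Computation

The following two theorems are the main result of [1], with the error bound in one-sided form. Their proofs are in Appendix A.

**Theorem 1.** *For every user $u$ and persona $r$, the output of RevAff satisfies $0\le\mathbf\Psi[u,r]-\hat{\mathbf\Psi}[u,r]\le\epsilon$.*

**Theorem 2.** *The calls of RevAff for all $r\in R$ together take time $O\big(\frac1\epsilon\hat\ell^2(N\log(\hat\ell N)+|E|)\big)$.*

The only outside result we use is the cost of the priority queue in Line 3, which the original bound also requires. A Fibonacci heap with at most $n$ items supports insertion and key increase in $O(1)$ amortized time, and extraction of the maximum in $O(\log n)$ amortized time [10].

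Neither induction uses the largest-first rule. As Lofgren and Goel note for PageRank [7], one may therefore push in any order. Replacing the heap by a stack removes the logarithm.

## 6 Conclusion

In this work, we prove the error and time guarantees of RevAff from one balance identity and the fact that averaging preserves bounds. Summing over personas first gives every node a budget of one unit per hop, shared by all calls. This budget explains why the number of personas does not appear in the running time.

## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

**Theorem 1.** *For every user $u$ and persona $r$, the output of RevAff satisfies $0\le\mathbf\Psi[u,r]-\hat{\mathbf\Psi}[u,r]\le\epsilon$.*

*Proof.* The calls terminate by Theorem 2, whose proof is independent of this one. At termination, $0\le\mathbf Q_t<\theta$ for $t\le2\hat\ell$. By Eq. (4), the errors $\mathbf D_t=\mathbf T^t\mathbf L-\mathbf S_t$ satisfy
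$$\mathbf D_0=0,\qquad \mathbf D_{t+1}=\mathbf T(\mathbf D_t+\mathbf Q_t).$$
By Eq. (1) and induction, $0\le\mathbf D_t\le t\theta\le\epsilon$ for $t\le2\hat\ell$. By Eq. (3) and Line 6, $\mathbf\Psi-\hat{\mathbf\Psi}$ is the average of the matrices $\mathbf D_{2\ell}[U]$ for $1\le\ell\le\hat\ell$. ∎

### A.2 Proof of Theorem 2

**Theorem 2.** *The calls of RevAff for all $r\in R$ together take time $O\big(\frac1\epsilon\hat\ell^2(N\log(\hat\ell N)+|E|)\big)$.*

*Proof.* After any number of pushes, Eqs. (2) and (4) give
$$\mathbf X_0\mathbf 1\le\mathbf L\mathbf 1\le1,\qquad \mathbf X_{t+1}\mathbf 1\le\mathbf S_{t+1}\mathbf 1=\mathbf T(\mathbf X_t\mathbf 1).$$
By Eq. (1) and induction, $\mathbf X_t\mathbf 1\le1$ for $t\le 2\hat\ell$. Entry $z$ of $\mathbf X_t\mathbf 1$ is the total size of the pushes from $(t,z)$ over all calls, and each push has size at least $\theta$. So there are at most $1/\theta$ such pushes.

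Keep the pairs eligible in Line 2 in a Fibonacci heap, which holds at most $(2\hat\ell+1)N$ items. A push from $(t,z)$ needs one extraction and at most $d_z$ insertions or key increases. The total cost of the pushes is therefore at most
$$\frac{2\hat\ell+1}{\theta}\sum_{z\in U\cup V}O\big(\log(\hat\ell N)+d_z\big)=O\Big(\frac{\hat\ell^2}{\epsilon}\big(N\log(\hat\ell N)+|E|\big)\Big).$$
This is the cost counted in [1]. Appendix B checks that Lines 1 and 6 fit within the same bound. ∎

## Appendix B. Details of Initialization and Output

**Representation.** We assume unit-cost arithmetic and zero-initialized memory. The input consists of adjacency lists, the coefficients $c_r$, and each prototype's persona list with its length. The output lists the nonzero entries of $\hat{\mathbf\Psi}$. Any bound independent of $|R|$ needs such a convention, since a dense output has $|U||R|$ entries.

**Initialization.** An entry of $\mathbf L$ below $\theta$ is never pushed, because hop 0 receives nothing. Since $\mathbf S_0$ is not part of the output, such an entry need not be loaded. If $\theta>1$, this covers every entry and the output is zero.

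Otherwise, we skip each user with $k_u>1/\theta$, all of whose entries are below $\theta$. One pass over the users then distributes the entries of size at least $\theta$ into lists by persona, in time $O(N/\theta)$. A persona that receives no entry has zero output and needs no work. Each loaded entry is eventually pushed, and that push pays for its heap insertion.

**Output.** All calls share work arrays indexed by hop and node. Each call logs the cells it writes, and afterwards uses the log to assemble its output and clear those cells. This costs $O(1)$ per write.
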